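# SATURATION OF FUNCTIONAL PRINCIPAL COMPONENT REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much functional principal component regression can gain from the smoothness of the coefficient function. Suppose the covariance operator is injective with eigenvalues of order $j^{-2r}$, $r>1/2$. We show that, for a Baire-generic function in a Sobolev space of any order, the squared error of its expansion in $J$ principal components is not $o(J^{-(2r+1)})$. This holds on every observation window for stationary and Sacks–Ylvisaker covariances. For an arbitrary continuous covariance with this spectrum on all windows, it holds on a generic window, with an arbitrarily small loss in this exponent and in those below.

Assume also that the response has a bounded variance function and the predictor has bounded kurtosis. Then, along a subsequence of sample sizes, the best fit with $o(n^{1/2})$ components has squared estimation error at least of order $n^{-1/2}$ and prediction error at least of order $n^{-(4r+1)/(4r+2)}$. Along that subsequence, penalized likelihood predicts polynomially better once the Sobolev order exceeds $r+1/2$. For Gaussian predictors of Matérn type and generic sufficiently smooth coefficient functions, both rates are exact, and no orthogonally equivariant method, such as partial least squares, improves on them.

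*Key words and phrases:* Alignment, generalized functional regression, Karhunen–Loève expansion, penalized likelihood, Sacks–Ylvisaker conditions, saturation.

## 1. Introduction

Regression of a scalar on a curve is usually regularized in one of two ways. The approach based on functional principal component analysis (FPCA) expands the coefficient function in the leading eigenfunctions of the sample covariance. See Müller and Stadtmüller (2005), Cai and Hall (2006), Hall and Horowitz (2007), Dou, Pollard, and Zhou (2012) and, for discretely observed curves, Yan and Yao (2026). The other approach penalizes a derivative. See Crambes, Kneip, and Sarda (2009), Yuan and Cai (2010), Cai and Yuan (2012), Du and Wang (2014), and Shang and Cheng (2015).

Both approaches are minimax optimal, but over different classes. The theory of penalties assumes that the coefficient function is smooth. The theory of FPCA assumes that it is *aligned* with the covariance, meaning that its coefficients in the eigenbasis decay quickly. With eigenvalues of order $j^{-2r}$, the FPCA theorem of Hall and Horowitz (2007) requires these coefficients to be $O(j^{-r-1-\epsilon})$ for some $\epsilon>0$.

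Cai and Yuan (2012) and Du and Wang (2014) objected that there is no reason to expect alignment. Their examples use kernels whose eigenfunctions have been put in an unfavorable order. This leaves open whether FPCA loses anything for ordinary processes. One might expect that it does not, since spectral truncation can exploit any rate of coefficient decay.

The closest earlier results concern boundary effects. Trigonometric series and smoothing splines converge slowly when the target violates certain boundary conditions (Rice and Rosenblatt (1983); Eubank and Speckman (1990)). Surface spline interpolation gains at most half an order from extra smoothness (Johnson (1998)). Schaback (2018) and Karvonen, Santin, and Wenzel (2025) relate the decay of Mercer coefficients to hidden boundary conditions. These results identify the obstruction through a differential or pseudodifferential operator attached to the kernel. A general covariance comes with no such operator.

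We show that a ceiling on alignment exists with no structural assumption on the covariance. For a Baire-generic smooth function and observation window, the eigenbasis detects at most $r+1/2$ derivatives. For stationary and Sacks–Ylvisaker covariances this holds on every window. The Hall–Horowitz condition lies entirely beyond this ceiling.

Under bounded variance and kurtosis conditions, the ceiling prevents FPCA from estimating such a function at a polynomial rate faster than $n^{-1/2}$ in squared norm. This exponent depends neither on $r$ nor on the smoothness of the function. For Gaussian predictors of Matérn type we find the exact rates, and show that they bind every orthogonally equivariant method, even when the coefficient function is $\beta_0(t)=t$.

The main idea is to let the window $[0,T]$ vary. The squared Cameron–Martin norm of a function on $[0,T]$ is nondecreasing in $T$, as in the theory of canonical representations (Hida (1960)). A determinant inequality shows that most short pieces of a curve are well predicted from their past. We deduce that alignment beyond $r+1/2$ forces this norm to stop growing.

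Sections 2 and 3 describe the model and the estimators. Section 4 gives the ceiling on alignment, Section 5 turns it into rates of convergence, and Section 6 discusses its scope. All proofs are in the Appendices.

## 2. The Model

Let $\{X(t):0\le t\le1\}$ be a measurable process with mean zero and continuous covariance $K$. A *window* is an interval $[0,T]$ with $0<T\le1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,T]$, and restrict functions to the window without comment.

The data $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. Given $X$, the response has density
$$\exp\Big[\frac{y\eta-b(\eta)}{a}+c(y)\Big],\qquad \eta=\alpha_0+\int_0^TX(t)\beta_0(t)\,dt,\tag{2.1}$$
with a fixed $a>0$. Put $\|f\|_K^2=E\langle X,f\rangle^2$. The estimation and prediction errors of $\hat\beta$ are $\|\hat\beta-\beta_0\|^2$ and $\|\hat\beta-\beta_0\|_K^2$.

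We also write $K$ for the covariance operator on the window. Its eigenvalues are $\nu_1\ge\nu_2\ge\cdots$, with orthonormal eigenfunctions $\psi_j$. We use the following assumptions.

**A1.** The function $b$ is finite on $\mathbb R$, and $0<b''\le c_b$ for a constant $c_b$.

**A2.** There is a constant $L$ such that $E\langle X,f\rangle^4\le L\|f\|_K^4$ for all $f$.

**A3.** The operator $K$ is injective on $L_2[0,T]$, and $\nu_j\asymp j^{-2r}$ with $r>1/2$.

A1 covers linear and logistic regression. No spacing of the eigenvalues is required. Constants may depend on the model and the window, but not on $n$ or on tuning parameters.

We write $W_2^m$ for the Sobolev space of order $m$, where $m$ is always a positive integer. A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. "Generic" means belonging to a residual set.

## 3. Estimation

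Let
$$\ell(\alpha,\beta)=\frac1n\sum_{i=1}^n\big\{b(\alpha+\langle X_i,\beta\rangle)-Y_i(\alpha+\langle X_i,\beta\rangle)\big\}.$$
Let $\hat K$ be the centered sample covariance operator, with eigenpairs $(\hat\nu_j,\hat\psi_j)$, and put $\hat E_J=\mathrm{span}(\hat\psi_1,\dots,\hat\psi_J)$.

The *FPCA estimator* $(\hat\alpha_J,\hat\beta_J)$ minimizes $\ell$ over $\mathbb R\times\hat E_J$. Minima over $J$ are taken over those $J$ for which it exists. A lower bound for such a minimum applies to every rule for choosing $J$, including an oracle.

The *penalized likelihood estimator* $(\hat\alpha^{\rm pen},\hat\beta^{\rm pen})$ of Du and Wang (2014) minimizes $\ell(\alpha,\beta)+(\lambda/2)\|\beta^{(m)}\|^2$ over $\mathbb R\times W_2^m$.

An estimator $\tilde\beta$ is *equivariant* if, for every orthogonal operator $U$, replacing each $X_i$ by $UX_i$ replaces $\tilde\beta$ by $U\tilde\beta$. Any linear combination of the $X_i$ with weights determined by the responses and the inner products $\langle X_i,X_k\rangle$ is equivariant. Examples are ridge regression, FPCA with components selected using the response, and partial least squares (Delaigle and Hall (2012)).

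## 4. A Ceiling on Alignment

For a function $\beta$, write $\xi_j=\langle\beta,\psi_j\rangle$ and $\tau_J(\beta)=\sum_{j>J}\xi_j^2$. We say that $\beta$ has *alignment at most $s$* on the window if
$$\limsup_{J\to\infty}J^{2s}\tau_J(\beta)>0.$$
The functions that do not have alignment at most $r+1/2$ form the linear space
$$\mathcal S_T=\{\beta:\tau_J(\beta)=o(J^{-(2r+1)})\}.$$
Every function satisfying the Hall–Horowitz condition lies in $\mathcal S_T$.

The squared Cameron–Martin norm of $\beta$ on $[0,T]$ is
$$N_\beta(T)=\sum_j\frac{\xi_j^2}{\nu_j}=\sup_{f\in L_2[0,T]}\{2\langle\beta,f\rangle-\|f\|_K^2\}\in[0,\infty].\tag{4.1}$$
The second expression shows that it is nondecreasing in $T$. The functions with $N_\beta(T)<\infty$ form the reproducing kernel Hilbert space $H$ of $K$ on the window.

**Theorem 1.** *Suppose A3 holds on every window, with the same $r$. Let $\beta\in L_2[0,1]$.*

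*(i) For almost every $T$ at which $N_\beta(T)=\infty$ or $N_\beta'(T)>0$, we have $\beta\notin\mathcal S_T$.*

*(ii) Suppose there is no open interval on which $N_\beta$ is finite and constant. Then, for $T$ in a residual subset of $(0,1)$, $\beta$ has alignment at most $s$ for every $s>r+1/2$.*

*(iii) For every $m$, the hypothesis of (ii) holds on a residual subset of $W_2^m[0,1]$.*

For example, if $K(s,t)=e^{-|s-t|}$ then $N_\beta(T)=\beta(0)^2+\frac12\int_0^T(\beta'+\beta)^2$. Part (i) then covers almost every window whenever $\beta'+\beta\neq0$ almost everywhere.

Exceptional windows cannot be avoided in this generality. Let $\psi_j$ be the eigenfunctions of the reproducing kernel of $W_2^m[0,1]$, and take $K=\sum_j j^{-2r}\psi_j\otimes\psi_j$ with $1/2<r<m-1/2$. Then $W_2^m\subset\mathcal S_1$; compare Neubauer (1988). Theorem 1 shows that such alignment is destroyed by arbitrarily small changes of the window.

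For the two classical families there are no exceptional windows. We say that $K$ satisfies the *Sacks–Ylvisaker conditions of order $r-1$*, for an integer $r\geq 1$, if:

- the derivatives $K^{(i,j)}$, $0\le i,j\le r-1$, are continuous;
- $K_*=K^{(r-1,r-1)}$ is twice continuously differentiable on each of the closed triangles $\{s\le t\}$ and $\{s\ge t\}$;
- $\sigma(t)=K_*^{(1,0)}(t-,t)-K_*^{(1,0)}(t+,t)$ is positive on the closed window.

These are a subset of the conditions in Ritter, Wasilkowski, and Woźniakowski (1995), which Du and Wang (2014) assume.

**Theorem 2.** *Fix a window on which A3 holds.*

*(i) If $K$ is stationary, the functions $1$ and $t$ do not both lie in $\mathcal S_T$.*

*(ii) If $K$ satisfies the Sacks–Ylvisaker conditions of order $r-1$, some polynomial lies outside $\mathcal S_T$.*

*In both cases $\mathcal S_T\cap W_2^m$ is a meagre proper subspace of $W_2^m$, for every $m$.*

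Thus, for a stationary predictor, adding almost any straight line to any function puts it outside $\mathcal S_T$.

## 5. Rates of Convergence

The next result converts limited alignment into a lower bound at a single, fixed $\beta_0$. It concerns the estimator actually computed, with empirical eigenfunctions.

**Theorem 3.** *Assume A1–A3, and let $\beta_0$ have alignment at most $s>0$. Let $J_n=o(n^{1/2})$. There are $c>0$ and a subsequence of sample sizes along which, with probability tending to one,*
$$\min_J\|\hat\beta_J-\beta_0\|^2\ge c\,n^{-\frac{2s}{2r+2s+1}},\qquad\min_{J\le J_n}\|\hat\beta_J-\beta_0\|_K^2\ge c\,n^{-\frac{2r+2s}{2r+2s+1}}.$$

For comparison we need the rate of penalized likelihood under the same assumptions. The rate is that of Crambes, Kneip, and Sarda (2009) and Du and Wang (2014). We include a standard convexity proof because our assumptions differ from theirs.

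**Proposition 1.** *Assume A1–A3 and $\beta_0\in W_2^m$. If $\lambda\asymp n^{-2(m+r)/[2(m+r)+1]}$, then*
$$\|\hat\beta^{\rm pen}-\beta_0\|_K^2+\lambda\|(\hat\beta^{\rm pen}-\beta_0)^{(m)}\|^2=O_p(\lambda).$$

Taking $s$ equal to, or slightly above, $r+1/2$ in Theorem 3 gives the main conclusion.

**Corollary 1.** *Assume A1 and A2, and let $m>r+1/2$ and $J_n=o(n^{1/2})$.*

*(i) In either case of Theorem 2, let $\beta_0\in W_2^m$ lie outside the meagre subspace $\mathcal S_T\cap W_2^m$. Along a subsequence, with probability tending to one,*
$$\min_J\|\hat\beta_J-\beta_0\|^2\ge c\,n^{-1/2},\qquad\min_{J\le J_n}\|\hat\beta_J-\beta_0\|_K^2\ge c\,n^{-\frac{4r+1}{4r+2}}.\tag{5.1}$$
*The same holds for any $K$ as in Theorem 1 and any $\beta_0\in W_2^m$, on the windows given by Theorem 1(i).*

*(ii) Let $K$ be any covariance as in Theorem 1. For generic $\beta_0\in W_2^m[0,1]$ there is a residual set of windows on which, for every $\epsilon>0$, the conclusion of (i) holds with $c$ replaced by $n^{-\epsilon}$.*

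*In both cases, along a subsequence and with probability tending to one, the best FPCA prediction error over $J\le J_n$ exceeds that of the estimator in Proposition 1 by a factor that is a positive power of $n$.*

We now show that the exponents in (5.1) are sharp for every $r>1/2$. Take $T=1$.

**A4.** $K(s,t)=\int e^{iu(s-t)}\varphi(u)\,du$, where $\varphi$ is even and continuously differentiable, $\varphi(u)\asymp(1+|u|)^{-2r}$ with $r>1/2$, and $|u\varphi'(u)|\lesssim\varphi(u)$.

All Matérn covariances satisfy A4. Under A4, the space $H$ is $W_2^r$ with an equivalent norm, and A3 holds; see Karvonen, Santin, and Wenzel (2025, Section 2.3).

**Theorem 4.** *Let $X$ be Gaussian, and assume A1 and A4. Let $\beta_0\in W_2^m$ with $m\ge r+1$ and $\langle1,\beta_0'\rangle_H\ne0$.*

*(i) There is $c>0$ such that, for all large $n$ and every equivariant $\tilde\beta$,*
$$P\Big(\|\tilde\beta-\beta_0\|^2\ge c\,n^{-1/2}\ \text{ and }\ \|\tilde\beta-\beta_0\|_K^2\ge c\,n^{-\frac{4r+1}{4r+2}}\Big)\ge c.$$

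*(ii) If $J\asymp n^{1/(4r+2)}$, the estimation and prediction errors of $\hat\beta_J$ are $O_p(n^{-1/2})$ and $O_p(n^{-(4r+1)/(4r+2)})$.*

*(iii) With $\lambda$ as in Proposition 1, $\|\hat\beta^{\rm pen}-\beta_0\|^2=O_p(n^{-2m/[2(m+r)+1]})=o_p(n^{-1/2})$.*

The condition on $\beta_0$ excludes a single hyperplane, and every nonconstant straight line satisfies it. For the Ornstein–Uhlenbeck process, the best equivariant rates are $n^{-1/2}$ for estimation and $n^{-5/6}$ for prediction. A second-derivative penalty attains $n^{-4/7}$ and $n^{-6/7}$. For infinitely differentiable $\beta_0$, both penalized rates approach $n^{-1}$ as $m$ grows, while the equivariant rates do not change.

## 6. Discussion

The results confirm the objection of Cai and Yuan (2012) and Du and Wang (2014), and show that it needs no disorder among the eigenfunctions. The ends of the window already limit what the principal components can represent. In the setting of Theorem 4, a better method must use structure of the time axis that inner products do not record, as a derivative penalty does.

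Some restrictions remain. Outside Theorem 4, our lower bounds hold along subsequences. The genericity in Theorem 1(ii) is topological, and we obtain almost every window only under the condition in Theorem 1(i). A1 excludes Poisson regression, although Theorems 1 and 2 do not involve the response. Finally, the lower bounds do not cover smoothed principal components or bases augmented by fixed functions.

## Appendices

Lemmas are stated where they are needed and proved in Appendix B.

### A.1. Proof of Theorem 1

For $\lambda>0$, put $f_\lambda=(K+\lambda)^{-1}\beta$ and
$$N_{\beta,\lambda}(T)=\langle\beta,f_\lambda\rangle=\max_f\{2\langle\beta,f\rangle-\|f\|_K^2-\lambda\|f\|^2\}.$$
This increases to $N_\beta(T)$ as $\lambda\downarrow0$. It is continuous in $T$, because the truncated kernel is continuous in $T$ in Hilbert–Schmidt norm. When $N_\beta(T)<\infty$, let
$$\Phi_T(\lambda)=N_\beta(T)-N_{\beta,\lambda}(T)=\sum_j\frac{\xi_j^2}{\nu_j}\,\frac{\lambda}{\nu_j+\lambda}.$$

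If $\tau_J(\beta)=O(J^{-2s})$ with $r<s<2r$, summing over dyadic blocks gives $N_\beta(T)<\infty$ and
$$\Phi_T(\lambda)\lesssim\sum_{k\ge0}2^{-2k(s-r)}\min(1,\lambda2^{2kr})\lesssim\lambda^{(s-r)/r}.\tag{A.1}$$
The same holds with $o$ in place of $O$, as $\lambda\downarrow0$. Since $r+1/2<2r$,
$$\beta\in\mathcal S_T\quad\Longrightarrow\quad N_\beta(T)<\infty\ \text{ and }\ \Phi_T(\lambda)=o(\lambda^{1/(2r)}).\tag{A.2}$$

For $0\le S<T$, define
$$\omega(S,T)=\sup_{f\in L_2[S,T],\ \|f\|\le1}\ \inf_{g\in L_2[0,S]}\|f-g\|_K^2.$$
This measures how badly the piece of $X$ on $[S,T]$ can be predicted from its past. Taking $g=0$ gives $\omega(S,T)\lesssim T-S$. Restricting to truncations of countably many $f$ and $g$ shows that $\omega$ is Borel.

**Lemma A.1.** *If $N_\beta(T)<\infty$, $\lambda>0$, and $\lambda\ge\omega(S,T)$, then $N_\beta(T)-N_\beta(S)\le2\Phi_T(\lambda)$.*

**Lemma A.2.** *Suppose A3 holds on a window. There is $C_0$ such that, for any finite family of non-overlapping subintervals, the $k$th largest value of $\omega$ is at most $C_0k^{-2r}$.*

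*Part (i).* Let $E_{\delta,M}=\{T\in[\delta,1]:\omega(T-\delta,T)>M\delta^{2r}\}$. By Lemma A.2, each progression $x+\delta\mathbb N$ has at most $(C_0/M)^{1/(2r)}/\delta$ points in this set. Integrating over $x\in[0,\delta)$ shows that its measure is at most $(C_0/M)^{1/(2r)}$.

By Fatou's lemma, the same bound holds for $\liminf_kE_{1/k,M}$. Hence, for almost every $T$, there is $M$ such that $\omega(T-\delta,T)\le M\delta^{2r}$ along a sequence $\delta\to0$. If $\beta\in\mathcal S_T$ for such a $T$, then $N_\beta(T)<\infty$, and along that sequence
$$N_\beta(T)-N_\beta(T-\delta)\le2\Phi_T(M\delta^{2r})=o(\delta)$$
by Lemma A.1 and (A.2). So $N_\beta'(T)$ cannot be positive.

*Part (ii).* Suppose $\tau_J(\beta)=O(J^{-2s})$ on $[0,T]$ for some $s>r+1/2$. We may assume $s<2r$. By (A.1), $T$ belongs to
$$F_{\vartheta,M}=\{T:N_{\beta,\mu}(T)-N_{\beta,\lambda}(T)\le M\lambda^\vartheta\text{ for all }0<\mu<\lambda\}$$
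for some integer $M$ and some rational $\vartheta>1/(2r)$. These countably many sets are closed, so it suffices to show that none contains an interval.

On $F_{\vartheta,M}$ we have $N_\beta(T)<\infty$ and $\Phi_T(\lambda)\le M\lambda^\vartheta$. Suppose this set contains $[S,T]$, and divide $[S,T]$ into $k$ equal parts $I_1,\dots,I_k$. The two lemmas give
$$N_\beta(T)-N_\beta(S)\le2M\sum_{i=1}^k\omega(I_i)^\vartheta\lesssim\sum_{i\ge1}\min(k^{-1},i^{-2r})^\vartheta.$$
Since $2r\vartheta>1$, the right side tends to zero as $k\to\infty$. Thus $N_\beta$ is finite and constant on $[S,T]$, contrary to the hypothesis.

*Part (iii).* For rational $0<S<T\leq 1$, let $V_{S,T}=\{\beta\in W_2^m:N_\beta(S)=N_\beta(T)<\infty\}$. This set is Borel. It is a linear subspace, being the null set of a nonnegative quadratic form. It is proper, since a nonzero smooth function supported in $(S,T)$ has $N_\beta(S)=0<N_\beta(T)$.

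A proper Borel subspace of a separable Banach space is meagre, by Pettis' theorem (Kechris (1995, Theorem 9.9)). The hypothesis of (ii) holds outside the countable union of the $V_{S,T}$. ∎

### A.2. Proof of Theorem 2

The final assertion follows from (i) and (ii) by Pettis' theorem.

*Part (i).* Let $\delta=T/k$, with $k\to\infty$. By stationarity, $\omega((i-1)\delta,i\delta)$ is nonincreasing in $i$. Lemma A.2 therefore gives $\omega(T-\delta,T)\lesssim\delta^{2r}$.

Let $\mathcal X_I$ be the closed span of $\{X(t):t\in I\}$ in $L_2(P)$. Let $P_-$ and $P_+$ be the projections onto $\mathcal X_{[0,T-\delta]}$ and $\mathcal X_{[\delta,T]}$.

Suppose that $1$ and $t$ both lie in $\mathcal S_T$. As in the proof of Lemma A.1, there are $F_0,F_1\in\mathcal X_{[0,T]}$ with $E\{F_0X(t)\}=1$ and $E\{F_1X(t)\}=t$ on $[0,T]$. That proof and (A.2) give $E(F-P_-F)^2=o(\delta)$ for each $F$ in their span. The isometry $X(t)\mapsto X(T-t)$ preserves this span and exchanges $P_-$ with $P_+$, so the same estimate holds for $P_+$. Consequently
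$$E(P_\pm F_0\cdot P_\pm F_1)=E(F_0F_1)+o(\delta).\tag{A.3}$$

The shift $U:X(t)\mapsto X(t+\delta)$ is an isometry from $\mathcal X_{[0,T-\delta]}$ onto $\mathcal X_{[\delta,T]}$. Taking covariances with $X(t+\delta)$ shows that
$$P_+F_0=UP_-F_0,\qquad P_+F_1=UP_-(F_1+\delta F_0).$$
Hence
$$E(P_+F_0\cdot P_+F_1)-E(P_-F_0\cdot P_-F_1)=\delta E(P_-F_0)^2=\delta\{EF_0^2+o(1)\}.$$
Since $F_0\ne0$, this contradicts (A.3).

*Part (ii).* Rescale so that $T=1$, and let $\mathbb V=\mathbb R^r\times L_2$. Define
$$D\beta=\big((\beta^{(k)}(0))_{0\le k<r},\ \beta^{(r)}\big),\qquad Af=\Big(\Big(\int_0^1\frac{t^kf(t)}{k!}dt\Big)_{0\le k<r},\ \mathcal If\Big),$$
where $\mathcal If(s)=\int_s^1(t-s)^{r-1}f(t)\,dt/(r-1)!$. The map $D:W_2^r\to\mathbb V$ is an isomorphism. Taylor's formula gives $\langle\beta,f\rangle=\langle D\beta,Af\rangle_{\mathbb V}$, so $A$ has dense range.

The mean-square derivative $Z=X^{(r-1)}$ has covariance $K_*$, and
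$$E\{Z(s)-Z(0)\}\{Z(t)-Z(0)\}=\int_0^{s\wedge t}\sigma+\int_0^s\!\!\int_0^tK_*^{(1,1)}.$$
Thus $\int F\,dZ$ is defined for $F\in L_2$ and has variance $\int\sigma F^2+\langle GF,F\rangle$. Here $G$ is the integral operator with kernel $K_*^{(1,1)}$ off the diagonal. It is compact and maps $L_2$ into $C[0,1]$.

If $Af=(x,F)$, Taylor's formula gives $\langle X,f\rangle=\sum_kx_kX^{(k)}(0)+\int F\,dZ$. Therefore $\|f\|_K^2=\langle\Sigma Af,Af\rangle_{\mathbb V}$, where $\Sigma\ge0$ is a compact perturbation of the invertible map $(x,F)\mapsto(x,\sigma F)$. The second component of $\Sigma(0,F)$ is $\sigma F+GF$.

Suppose all polynomials lie in $\mathcal S_1$, and hence in $H$. If $\Sigma z=0$, choose $f_k$ with $Af_k\to z$. Then $\|f_k\|_K\to0$, so $\langle D\beta,z\rangle_{\mathbb V}=\lim\langle\beta,f_k\rangle=0$ for every polynomial $\beta$. Hence $z=0$, and $\Sigma$ is invertible by the Fredholm alternative.

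Write $z_\beta=\Sigma^{-1}D\beta=(x_\beta,F_\beta)$. The $r+1$ functionals given by $x_\beta$ and $(GF_\beta)(1)$ are bounded in the norm of $W_2^r$. The functional $\beta^{(r)}(1)$ is unbounded on polynomials in that norm, so it is not a linear combination of them. There is thus a polynomial $\beta$ with
$$x_\beta=0,\qquad (GF_\beta)(1)=0,\qquad\beta^{(r)}(1)=1.$$
For this $\beta$, the function $\sigma F_\beta=\beta^{(r)}-GF_\beta$ is continuous and equals one at $t=1$. Hence $\int_{1-\delta}^1F_\beta^2\asymp\delta$.

On the other hand, (4.1) gives $N_\beta(1)=\langle\Sigma z_\beta,z_\beta\rangle_{\mathbb V}$, and so
$$\langle\Sigma(z_\beta-Af_\lambda),z_\beta-Af_\lambda\rangle_{\mathbb V}+\lambda\|f_\lambda\|^2=\Phi_1(\lambda).$$
By Cauchy–Schwarz, $\int_{1-\delta}^1(\mathcal If)^2\le\delta^{2r}\|f\|^2$. Taking $\lambda=\delta^{2r}$ and using (A.2),
$$\int_{1-\delta}^1F_\beta^2\le2\|F_\beta-\mathcal If_\lambda\|^2+2\lambda\|f_\lambda\|^2\lesssim\Phi_1(\delta^{2r})=o(\delta).$$
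This is a contradiction. ∎

### A.3. Proof of Theorem 3

Put $\eta_i=\alpha_0+\langle X_i,\beta_0\rangle$, $\|f\|_n^2=n^{-1}\sum_i\langle X_i,f\rangle^2$, and $\gamma=r-1/2$. For an integer $p\ge3$, let
$$\lambda_p=\nu_p/5,\qquad\zeta_p=\min\{1/2,\ (p^{2+\gamma}/n)^{1/2}\}.$$
Let $Q_p$ project onto the closed span of the $\psi_j$ with $\nu_j\le\lambda_p$. Let $\Pi_p$ project $\mathbb R^n$ onto $\{(\langle X_i-\bar X,v\rangle)_{i\le n}:v\in\hat E_p\}$. Finally, set
$$\varepsilon(\lambda)=\|(K+\lambda)^{-1/2}(\hat K-K)(K+\lambda)^{-1/2}\|_{\rm op}.$$

**Lemma A.3.** *Suppose $\varepsilon(\lambda)\le1/2$ and $x\ge\lambda$. Let $P$ project onto a span of eigenvectors of one of $K,\hat K$ with eigenvalues at least $2x$. Let $P'$ project onto a closed span of eigenvectors of the other with eigenvalues at most $x$. Then $\|P'P\|_{\rm op}\le4\varepsilon(\lambda)$.*

**Lemma A.4.** *There is an event $\Omega_p$, determined by the $X_i$, with $P(\Omega_p^c)\lesssim p^2/n+p^{-\gamma}$, on which:*

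*(a) $\varepsilon(\lambda_p)\le\zeta_p/4$, $\hat\nu_p\ge2\lambda_p$, and $\|f\|_n^2\le2\|f\|_K^2+\lambda_p\|f\|^2$ for all $f$;*

*(b) $\|Q_pv\|\le2\zeta_p\|(I-Q_p)v\|$ for all $v\in\hat E_p$;*

*(c) $\sum_i(\Pi_p)_{ii}\,b''(\eta_i)\gtrsim p$.*

**Lemma A.5.** *There are $c_1,c_2>0$ such that the following holds for large $n$. Let $\mathcal N$ be a fixed set of at most $e^{c_1p}$ functions. On $\Omega_p$, outside an event of probability $O(n^2e^{-c_1p})$, every FPCA fit with $J\ge p$ and $|\hat\alpha_J-\alpha_0|\le n$ satisfies*
$$\min_{g\in\mathcal N}\|\hat\beta_J-\beta_0-g\|_n^2\ge c_2p/n.$$

By A3 there is an integer $M$ such that $\nu_j\le\lambda_p$ whenever $j>Mp$. Let $\xi_j$ be the coefficients of $\beta_0$. There are $c_0>0$ and infinitely many $q$ with
$$\sum_{Mq<j\le2Mq}\xi_j^2\ge c_0q^{-2s},\tag{A.4}$$
since otherwise dyadic summation would give $\tau_J(\beta_0)=o(J^{-2s})$.

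For these $q$, take $n=\lceil q^{2r+2s+1}\rceil$. Write $\Delta=\hat\beta_J-\beta_0$. We must show that
$$\|\Delta\|^2\gtrsim q^{-2s},\qquad\|\Delta\|_K^2\gtrsim q^{-2r-2s}\asymp q/n.\tag{A.5}$$

*Step 1: $J\le q$.* Work on $\Omega_q$. If $\|(I-Q_q)\Delta\|>1$, then $\|\Delta\|>1$ and $\|\Delta\|_K^2>\lambda_q$, so (A.5) holds.

Otherwise, since $\zeta_q^2\le q^{-2s-\gamma}$, Lemma A.4(b) gives
$$\|Q_q\hat\beta_J\|\le2\zeta_q(\|\beta_0\|+1)=o(q^{-s}).$$
By (A.4), $\sum_{Mq<j\le2Mq}\langle\Delta,\psi_j\rangle^2\ge c_0q^{-2s}/4$ for large $q$. This gives (A.5).

*Step 2: the intercept.* By the law of large numbers, with probability tending to one,
$$\sum_ib'(\eta_i-1)<\sum_iY_i<\sum_ib'(\eta_i+1).$$
On this event, the score equation for the intercept forces, for every $J$,
$$|\hat\alpha_J-\alpha_0|\le1+\max_i|\langle X_i,\Delta\rangle|\le1+n^{1/2}\|\Delta\|_n.$$
So the intercept condition in Lemma A.5 holds whenever $\|\Delta\|_n\le1$.

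*Step 3: estimation error for $J\ge q$.* An ellipsoid with semi-axes $O(j^{-r})$ can be covered by $e^k$ balls of radius $O(k^{-r})$; see Carl and Stephani (1990, Section 1.3). Hence the ball $\{\|f\|\le\kappa q^{-s}\}$ contains a set $\mathcal N$ of at most $e^{c_1q}$ points that approximates it within $O(\kappa q^{-s-r})$ in $\|\cdot\|_K$.

By Lemma A.4(a), every $f$ in this ball satisfies $\|f\|_n\le1$ for large $q$, and
$$\min_{g\in\mathcal N}\|f-g\|_n^2\lesssim\kappa^2q^{-2r-2s}.$$
For a small fixed $\kappa$, this is below $c_2q/n$. By Lemma A.5, with probability tending to one, no $\Delta$ with $J\ge q$ lies in the ball.

*Step 4: prediction error for $q\le J\le J_n$.* Consider $p=2^kq\le J_n$ and $p\le J\le2p$, and work on $\Omega_p\cap\Omega_{2p}$. Step 2 and Lemma A.5 with $\mathcal N=\{0\}$ give $\|\Delta\|_n^2\gtrsim p/n$.

Write $Q,\lambda,\zeta$ for $Q_{2p},\lambda_{2p},\zeta_{2p}$, and decompose
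$$\Delta=(I-Q)\Delta+Q\hat\beta_J-Q\beta_0.$$
Lemma A.4(a) gives $\|(I-Q)\Delta\|_n^2\le3\|\Delta\|_K^2$ and $\|Q\hat\beta_J\|_n^2\le3\lambda\|Q\hat\beta_J\|^2$. By A2 and Chebyshev's inequality, with probability at least $1-L/n$,
$$2^{-1/2}\|Q\beta_0\|_n\le\|Q\beta_0\|_K\le\|\Delta\|_K+\lambda^{1/2}\|Q\hat\beta_J\|.$$
By Lemma A.4(b), $\|Q\hat\beta_J\|\le2\zeta(\|\beta_0\|+\lambda^{-1/2}\|\Delta\|_K)$. Combining these bounds,
$$p/n\lesssim\|\Delta\|_n^2\lesssim\|\Delta\|_K^2+\lambda\zeta^2\lesssim\|\Delta\|_K^2+p^{1-\gamma}/n.$$
Hence $\|\Delta\|_K^2\gtrsim p/n\ge q/n$ for large $q$.

Summed over the dyadic values of $p$, the exceptional probabilities are $O(J_n^2/n+q^{-\gamma}+n^2e^{-c_1q})$. This tends to zero. ∎

### A.4. Proof of Proposition 1

Write $\theta=(\alpha,\beta)$ and $\theta_0=(\alpha_0,\beta_0)$. Consider a Hilbert space of such pairs, containing $\theta_0$, with norm
$$|\theta|^2=\alpha^2+\|\beta\|_K^2+\rho(\beta).$$
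Here $\rho$ is a nonrandom nonnegative quadratic form that may depend on $n$. Let $Z_i$ represent the functional $\theta\mapsto\alpha+\langle X_i,\beta\rangle$.

**Lemma A.6.** *Assume A1 and A2, and suppose $E|Z_1|^2\lesssim d$ with $d=o(n^{1/4})$.*

*(a) If $|\theta^*-\theta_0|^2=O_p(d/n)$, then $|\nabla\ell(\theta^*)|^2=O_p(d/n)$.*

*(b) There is $c>0$ such that, for each fixed $M$, with probability tending to one,*
$$\nabla^2\ell(\theta')[\theta,\theta]\ge c(\alpha^2+\|\beta\|_K^2)-o_p(1)|\theta|^2$$
*uniformly over all $\theta$ and all $\theta'$ with $|\theta'-\theta_0|^2\le Md/n$.*

Take $\rho(\beta)=\lambda\|\beta^{(m)}\|^2$. Since $K$ is injective, this gives an equivalent norm on $\mathbb R\times W_2^m$.

Suppose $\beta$ is orthogonal to $\psi_1,\dots,\psi_j$ and to the piecewise polynomials of degree below $m$ on $j$ equal cells. These are $(m+1)j$ linear constraints, and they imply
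$$\|\beta\|_K^2\lesssim j^{-2r}\|\beta\|^2\lesssim j^{-2(m+r)}\|\beta^{(m)}\|^2.$$
Now $E|Z_1|^2$ is the trace of the form $\alpha^2+\|\beta\|_K^2$ relative to $|\cdot|^2$. The min–max principle gives
$$E|Z_1|^2\lesssim1+\sum_j\min(1,\lambda^{-1}j^{-2(m+r)})\lesssim n\lambda.$$
Put $d=n\lambda$. This is $o(n^{1/4})$ because $m+r>3/2$.

By Lemma A.6, the penalized objective has gradient $O_p(\lambda^{1/2})$ at $\theta_0$. For each fixed $M$, with probability tending to one, its Hessian is at least $c'|\cdot|^2$ on the ball of radius $M\lambda^{1/2}$ about $\theta_0$. The constant $c'>0$ does not depend on $M$. By convexity, the minimizer exists with probability tending to one and lies within $O_p(\lambda^{1/2})$ of $\theta_0$. ∎

### A.5. Proof of Theorem 4

**Lemma A.7.** *Assume A4, and let $\beta\in W_2^m$ with $m\ge r+1$. Then $\tau_J(\beta)\lesssim J^{-(2r+1)}$. If also $\langle1,\beta'\rangle_H\ne0$, there are $c,M>0$ such that, for all large $J$, at least $cJ$ indices $j\in[J/M,MJ]$ satisfy $c\le J^{r+1}|\xi_j|\le1/c$.*

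*Part (i).* Using symmetry to bound rotation-invariant procedures is a familiar device; see Ng (2004). Let $J=\lceil n^{1/(4r+2)}\rceil$, and let $\mathcal J$ be the set of indices given by Lemma A.7 for $\beta_0$.

For $j\in\mathcal J$, let $U_j$ change the sign of the coordinate along $\psi_j$. Since $X$ is Gaussian, $(U_jX,Y)$ follows (2.1) with the same predictor law and with coefficient function $U_j\beta_0$. Let $P'$ be the law of the transformed sample. By A1,
$$\mathrm{KL}(P,P')\le2c_bn\nu_j\xi_j^2/a\lesssim1.$$

Consider the events $B_j^\mp=\{|\langle\tilde\beta,\psi_j\rangle\mp\xi_j|\ge|\xi_j|\}$. They cover the sample space, and equivariance gives $P(B_j^-)=P'(B_j^+)$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov (2009, Lemma 2.6)) then gives $P(B_j^-)\ge c'>0$.

The fraction of $j\in\mathcal J$ for which $B_j^-$ occurs therefore has mean at least $c'$. It is at least $c'/2$ with probability at least $c'/2$. On that event, $\|\tilde\beta-\beta_0\|^2\gtrsim J^{-2r-1}$ and $\|\tilde\beta-\beta_0\|_K^2\gtrsim J^{-4r-1}$.

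*Part (ii).* Work on $\Omega_J$, and put $\lambda=\lambda_J$. Let $\beta^*$ be the projection of $\beta_0$ onto $\hat E_J$. Lemma A.4(a) gives $\hat\nu_{J+1}\le11\lambda$ and $K\le2\hat K+\lambda$. By Lemma A.3 with $x=11\lambda$, and Lemma A.7,
$$\|\beta^*-\beta_0\|\le\zeta_J\|\beta_0\|+\Big(\sum_{\nu_j<22\lambda}\xi_j^2\Big)^{1/2}\lesssim J^{-r-1/2}.$$
It follows that $\|\beta^*-\beta_0\|_K^2\le23\lambda\|\beta^*-\beta_0\|^2\lesssim J/n$.

Apply Lemma A.6 with $\rho(\beta)=\lambda\|\beta\|^2$, $d=J$, and $\theta^*=(\alpha_0,\beta^*)$. For $\beta\in\hat E_J$ we have $2\lambda\|\beta\|^2\le\|\beta\|_n^2$, so Lemma A.4(a) gives $\rho(\beta)\le2\|\beta\|_K^2$. The local Hessian is therefore bounded below by a multiple of $|\cdot|^2$ on $\mathbb R\times\hat E_J$. Convexity gives
$$\|\hat\beta_J-\beta_0\|_K^2+\lambda\|\hat\beta_J-\beta_0\|^2=O_p(J/n),$$
which contains both claims.

*Part (iii).* Let $\Delta=\hat\beta^{\rm pen}-\beta_0$. Proposition 1 gives $\|\Delta\|_{W_2^m}=O_p(1)$. Extend $\Delta$ to $\mathbb R$, boundedly in both $L_2$ and $W_2^m$, and delete the frequencies above $1/h$, where $h\le1$. The resulting function $\Delta_h$ satisfies
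$$\|\Delta-\Delta_h\|\lesssim h^m\|\Delta\|_{W_2^m},\qquad\|\Delta_h\|_H\lesssim h^{-r}\|\Delta\|.$$
Since $\|\Delta\|^2\le\|\Delta\|\|\Delta-\Delta_h\|+\|\Delta\|_K\|\Delta_h\|_H$, we obtain
$$\|\Delta\|\lesssim h^m\|\Delta\|_{W_2^m}+h^{-r}\|\Delta\|_K.$$
Taking $h=n^{-1/[2(m+r)+1]}$ gives the claim. ∎

### B. Proofs of Lemmas

**Proof of Lemma A.1.** The series $F=\sum_j(\xi_j/\nu_j)\langle X,\psi_j\rangle$ converges in $L_2(P)$. It satisfies $EF^2=N_\beta(T)$ and $E\{F\langle X,f\rangle\}=\langle\beta,f\rangle$. By (4.1), $N_\beta(S)$ is the squared norm of the projection of $F$ onto $\mathcal X_{[0,S]}$. Hence
$$N_\beta(T)-N_\beta(S)=\mathrm{dist}(F,\mathcal X_{[0,S]})^2\le2E(F-\langle X,f_\lambda\rangle)^2+2\omega(S,T)\|f_\lambda\|^2.$$
Expanding the square shows that $E(F-\langle X,f_\lambda\rangle)^2+\lambda\|f_\lambda\|^2=\Phi_T(\lambda)$. ∎

**Proof of Lemma A.2.** Take the $k$ intervals with the largest values of $\omega$, and order them from left to right as $I_1,\dots,I_k$. Choose unit functions $f_i$, supported in $I_i$, that attain at least $\omega(I_i)/2$ in the definition of $\omega$.

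The determinant of the covariance matrix of $\langle X,f_1\rangle,\dots,\langle X,f_k\rangle$ is the product of the squared distances of each variable from the span of its predecessors. It is therefore at least $\prod_i\{\omega(I_i)/2\}$.

The $f_i$ are orthonormal, so this matrix is a compression of $K$, and its determinant is at most $\nu_1\cdots\nu_k$. Thus
$$\min_i\omega(I_i)\le2(\nu_1\cdots\nu_k)^{1/k}\lesssim(k!)^{-2r/k}\lesssim k^{-2r}.\qquad∎$$

**Proof of Lemma A.3.** This is the Davis–Kahan argument in relative form. Let $A$ and $B$ be the operators associated with $P$ and $P'$. With $A^{-1}$ taken on the range of $P$,
$$P'P=(P'B)(P'P)(A^{-1}P)+P'(A-B)A^{-1}P.$$
The first term has norm at most $\|P'P\|_{\rm op}/2$. Since $K+\lambda\le2(\hat K+\lambda)$, the second has norm at most
$$\sqrt2\,(x+\lambda)^{1/2}\,\varepsilon(\lambda)\,\frac{(2x+\lambda)^{1/2}}{2x}\le\sqrt3\,\varepsilon(\lambda).\qquad∎$$

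**Proof of Lemma A.4.** Let $V_i=(K+\lambda_p)^{-1/2}X_i$. By A3, $E\|V_1\|^2\lesssim p$. By A2 and Minkowski's inequality, $E\|V_1\|^4\lesssim p^2$. Put
$$R=\Big\|\frac1n\sum_iV_i\otimes V_i-E(V_1\otimes V_1)\Big\|_{\rm HS}+\|\bar V\|^2.$$
Markov's inequality gives $P(R>x)\lesssim p^2/(nx^2)$ for $x\le1$. So $R\le\zeta_p/4\le1/8$ outside an event of the stated probability.

In that case both the centered and the uncentered sample operators lie between $K-R(K+\lambda_p)$ and $K+R(K+\lambda_p)$. This proves (a). Lemma A.3 gives $\|Q_pv\|\le\zeta_p\|v\|$ on $\hat E_p$, and (b) follows because $\zeta_p\le1/2$.

For (c), note that $\mathrm{tr}\,\Pi_p=p$ and
$$(\Pi_p)_{ii}=\frac1n\sum_{j\le p}\frac{\langle X_i-\bar X,\hat\psi_j\rangle^2}{\hat\nu_j}\le\frac3n\|V_i-\bar V\|^2.$$
Let $\mathcal B=\{i:b''(\eta_i)<w_0\}$. For a small constant $w_0>0$, Cauchy–Schwarz bounds the mean of $n^{-1}\sum_{i\in\mathcal B}\|V_i\|^2$ by $p/48$. Its variance is $O(p^2/n)$, so it is at most $p/24$ with probability $1-O(1/n)$. Then
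$$\sum_{i\in\mathcal B}(\Pi_p)_{ii}\le p/4+3/4\le p/2,$$
and the sum in (c) is at least $w_0p/2$. ∎

**Proof of Lemma A.5.** Condition on a design in $\Omega_p$, and write $|\cdot|_2$ for the Euclidean norm. By A1, the residuals $e_i=Y_i-b'(\eta_i)$ are independent and satisfy $E\exp(te_i)\le\exp(ac_bt^2/2)$. Lemma A.4(c) gives $E|\Pi_pe|_2^2\ge4c_3p$ for some $c_3>0$.

For such variables and a projection of rank $p$, the Hanson–Wright inequality (Rudelson and Vershynin (2013, Theorem 1.1)) states that
$$P\Big(\big||\Pi_pe|_2^2-E|\Pi_pe|_2^2\big|>t\Big)\le2\exp\{-c\min(t^2/p,\ t)\}.$$
For $z\ne0$ in the range of $\Pi_p$,
$$|\Pi_pe-z|_2^2\ge|\Pi_pe|_2^2-(e^\top z/|z|_2)^2,$$
and $e^\top z/|z|_2$ is sub-Gaussian. So there is $c_1>0$ such that, for every fixed $z$ in this range,
$$P(|\Pi_pe-z|_2^2<c_3p)\le4e^{-2c_1p}.\tag{B.1}$$

Let $\mu(\alpha,\beta)=(b'(\alpha+\langle X_i,\beta\rangle))_{i\le n}$. Apply (B.1) to all
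$$z=\Pi_p\{\mu(\alpha,\beta_0+g)-\mu(\alpha_0,\beta_0)\},$$
with $g\in\mathcal N$ and $\alpha$ on a grid of mesh $1/n$ in $[\alpha_0-n,\alpha_0+n]$. The union of the exceptional events has probability $O(n^2e^{-c_1p})$.

For $J\ge p$, the score equations give $\Pi_pe=\Pi_p\{\mu(\hat\alpha_J,\hat\beta_J)-\mu(\alpha_0,\beta_0)\}$. Choose the grid point nearest to $\hat\alpha_J$. Since $b'$ is $c_b$-Lipschitz,
$$(c_3p)^{1/2}\le c_bn^{1/2}\big(n^{-1}+\|\hat\beta_J-\beta_0-g\|_n\big)$$
for every $g\in\mathcal N$. The claim follows for large $n$. ∎

**Proof of Lemma A.6.** A2 gives $E(\alpha+\langle X,\beta\rangle)^4\le8L(\alpha^2+\|\beta\|_K^2)^2$, and hence $E|Z_1|^4\lesssim d^2$. So, for bounded weights $w_i=w(X_i)$, the operator $n^{-1}\sum_iw_iZ_i\otimes Z_i$ is within $O_p(dn^{-1/2})=o_p(1)$ of its mean in Hilbert–Schmidt norm.

Taking $w_i=1$ shows that $\nabla\ell$ is Lipschitz with constant $O_p(1)$. Also $E|\nabla\ell(\theta_0)|^2\lesssim d/n$. This proves (a).

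For (b), note that $\max_i|Z_i|\,(d/n)^{1/2}=O_p(dn^{-1/4})=o_p(1)$. With probability tending to one, the Hessian throughout the ball therefore dominates $n^{-1}\sum_iw_iZ_i\otimes Z_i$, where $w_i=\min_{|t|\le1}b''(\eta_i+t)$. Choose $w_0>0$ with $P(w_1<w_0)\le1/(32L)$. Cauchy–Schwarz gives
$$E\{w_1(\alpha+\langle X_1,\beta\rangle)^2\}\ge\frac{w_0}2(\alpha^2+\|\beta\|_K^2).\qquad∎$$

**Proof of Lemma A.7.** Extend functions in $L_2[0,1]$ by zero, and write $\hat f(u)=\int e^{iut}f(t)\,dt$, so that $\|f\|_K^2=\int|\hat f|^2\varphi$. By A4, uniformly in $u$ and $0<\delta\le1/2$,
$$\varphi(u/(1-\delta))=\{1+O(\delta)\}\varphi(u).\tag{B.2}$$
Since $2r>1$, the operator $K$ maps $L_2$ into $W_2^1$.

*Step 1: the upper bound.* We adapt the variational method of Savaré (1998). Let $0<\lambda\le1$, $f=f_\lambda$, and $\|g\|_\lambda^2=\|g\|_K^2+\lambda\|g\|^2$. Then $\|f\|_\lambda^2\le N_\beta(1)$, and for $g\in L_2[0,1]$,
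$$\|g-f\|_\lambda^2=\|g\|_\lambda^2-\|f\|_\lambda^2-2\langle\beta,g-f\rangle.$$
For $0\le x\le\delta$, let $g_x(t)=(1-\delta)^{-1}f((t-x)/(1-\delta))$, which is supported in $[0,1]$. By (B.2), $\|g_x\|_\lambda^2=\|f\|_\lambda^2+O(\delta)$. Since $m-1\ge r$,
$$|\langle\beta,g_x-f\rangle|\le\|\beta(x+(1-\delta)\,\cdot)-\beta\|_H\,\|f\|_K\lesssim\delta.$$
Thus $\|g_x-f\|_\lambda^2\lesssim\delta$, and so $\|g_x-g_0\|_\lambda^2\lesssim\delta$, uniformly in $\lambda$.

Now $\hat g_x(u)=e^{iux}\hat f((1-\delta)u)$. The average of $|e^{iux}-1|^2$ over $x\in[0,\delta]$ is bounded below when $|u|\ge1/\delta$. Therefore
$$\int_{|u|\ge U}|\hat f|^2(\varphi+\lambda)\lesssim1/U\qquad\text{for all }U\ge2.$$
Summing over dyadic frequency bands below $U$ gives $\lambda\|f\|^2\lesssim\lambda U^{2r-1}+1/U$. Take $U=2\lambda^{-1/(2r)}$. Then
$$\sum_{\nu_j\le\lambda}\xi_j^2\le4\lambda^2\|f\|^2\lesssim\lambda^{1+1/(2r)},$$
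which is the first claim.

*Step 2: boundary values of the eigenfunctions.* We use a dilation argument of Hadamard–Rellich type. Fix $j$, and put $g(t)=(1-\delta)^{-1/2}\psi_j(t/(1-\delta))$. By the eigenvalue equation and (B.2),
$$\nu_j\|g-\psi_j\|^2-\|g-\psi_j\|_K^2=\nu_j\|g\|^2-\|g\|_K^2\le C\delta\nu_j,$$
with $C$ independent of $j$.

As $\delta\to0$, we have $\|g-\psi_j\|^2\ge\delta\psi_j(1)^2+o(\delta)$. Since $\psi_j$ has bounded variation, $\|g-\psi_j\|_K^2\le K(0,0)\|g-\psi_j\|_{L_1}^2=O(\delta^2)$. Hence $\psi_j(1)^2\le C$. Reflection gives $\psi_j(0)^2\le C$.

*Step 3: a boundary identity.* This is an identity of the kind used by Krein for truncated convolution equations. Let $v=\lambda(K+\lambda)^{-1}1$ and $w=\lambda(K+\lambda)^{-1}\beta$, both of which lie in $W_2^1$. Differentiating $(K+\lambda)w=\lambda\beta$ and using stationarity,
$$(K+\lambda)w'+K(\cdot,0)w(0)-K(\cdot,1)w(1)=\lambda\beta'.$$
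Take the inner product with $v$, and use $Kv=\lambda(1-v)$. As $\lambda\to0$, this gives
$$v(1)w(1)-v(0)w(0)=\langle v,\beta'\rangle=\lambda\{\langle1,\beta'\rangle_H+o(1)\}.\tag{B.3}$$

*Step 4: counting coefficients.* Let $\lambda=J^{-2r}$. The eigenfunction expansion of $w$ converges in $H$, and hence pointwise. By Step 2,
$$|w(0)|+|w(1)|\lesssim\sum_j|\xi_j|\min\{1,(j/J)^{2r}\}.$$
Step 1 and Cauchy–Schwarz give $\sum_{p\le j<2p}|\xi_j|\lesssim p^{-r}$. So the displayed sum is $O(J^{-r})$, and the indices outside $[J/M,MJ]$ contribute $O(M^{-r}J^{-r})$.

The same argument applied to the function $1$ gives $|v(0)|+|v(1)|\lesssim J^{-r}$. By (B.3), $|w(0)|+|w(1)|\gtrsim J^{-r}$. For a large fixed $M$ we conclude that
$$\sum_{J/M\le j\le MJ}|\xi_j|\gtrsim J^{-r},\qquad\sum_{J/M\le j\le MJ}\xi_j^2\lesssim J^{-2r-1}.$$

For small $c$, the indices with $|\xi_j|<cJ^{-r-1}$ contribute at most a third of the first sum. By the second bound, so do those with $|\xi_j|>c^{-1}J^{-r-1}$. Each remaining term is at most $c^{-1}J^{-r-1}$, so the number of remaining indices is at least a constant multiple of $J$. Decreasing $c$ if necessary completes the proof. ∎
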